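# Choosing the Partition in Generalized Wang–Landau Sampling: Fast Partitions and the Price of an Inexact Model

Claude

*Autonomous unpublished manuscript*

The generalized Wang–Landau algorithm flattens the histogram of a partition that the user is free to choose. We ask how much the best choice can achieve once the weights are held fixed. First, every energy function of $N$ binary variables admits a partition into $N+1$ subregions whose single-flip flat-histogram chain has relaxation time $O(N^4)$ and covers the Boltzmann distributions at all temperatures. This is an existence result, and the partition is built from the exact energy. Second, suppose that the user knows only an arbitrary surrogate, which differs from the true energy by a Gaussian $p$-spin field. The partition and the proposal may be designed from the surrogate with unlimited computation, the partition may be refined by bands of the true energy, and the weights may depend on the true energy in any way. We assume a warm start and mild bounds on the number of subregions and the bandwidth. For $p\ge p_0(\epsilon)$, the optimal time to reach any energy level then equals, with high probability and up to a factor $e^{\epsilon N}$, the time needed to test the states one by one in order of surrogate energy. For a $p$-spin glass and a surrogate with correlation $\gamma$, the optimal time to reach the ground state is $2^{(1-\gamma^2\pm\epsilon)N}$. For a spiked tensor posterior and designs chosen before seeing the data, an exponential lower bound holds for every $p\ge5$.

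KEY WORDS: $1/k$-ensemble sampling; Markov chain Monte Carlo; Monte Carlo optimization; Multicanonical algorithm; Reaction coordinate; Spin glass; Wang–Landau algorithm.

## 1. INTRODUCTION

Consider an energy function $H$ on a finite sample space $\mathcal X$ and the distributions

$$f_\tau(x)\propto\exp\{-H(x)/\tau\},\qquad \tau>0. \tag{1}$$

We wish to compute expectations under $f_\tau$ and to locate the minimum of $H$. When $H$ has many local minima, a common remedy is to cut $\mathcal X$ into subregions and reweight them so that they are visited equally often. The multicanonical algorithm (Berg and Neuhaus 1991) and the Wang–Landau algorithm (Wang and Landau 2001) cut along the energy. In the generalized Wang–Landau (GWL) algorithm, Liang (2005) allowed the cut to follow any function of $x$ and allowed general global proposals. He argued that, when suitably set up, the sampler is not stopped by the barriers of the landscape.

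This freedom raises two questions. Does every landscape have a small partition that makes the sampler fast? If so, how much must be known about the landscape in order to find one? The second question matters because partitions are usually designed from a simplified model. One hopes that the weights, which are fitted to the true energy, will correct the errors of the model.

In this article we answer the first question for all finite landscapes. We answer the second, to leading exponential order, when the model error is a $p$-spin field with large $p$.

Theorem 1 shows that a fast partition always exists. On $\{-1,1\}^N$ it has $N+1$ subregions, and the bound on its relaxation time does not depend on $H$.

Theorem 2 is the main result. Let $H=\Phi+\sigma G$, where $\Phi$ is any known function and $G$ is a $p$-spin field. List the states in increasing order of $\Phi$, and let $K(u)$ be the position of the first state with $H\le u$. Under conditions (A$_1$)–(A$_3$) of Section 4, and for $p\ge p_0(\epsilon)$, the best sampler reaches level $u$ in time $K(u)e^{\pm\epsilon N}$. Thus the weights cannot correct the model, even with full knowledge of $H$. When $\Phi=0$, the result says that multicanonical sampling, $1/k$-ensemble sampling, and simulated tempering gain at most a factor $e^{\epsilon N}$ over blind enumeration. This remains so after adding any coordinate and any proposal chosen in advance.

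The lower bounds concern samplers that remain dominated by an equilibrium ensemble, such as the GWL sampler with converged weights and a uniform start. They do not cover the phase in which the weights are being learned.

Section 2 reviews earlier work. Section 3 gives the existence theorem, and Section 4 gives the main theorem. Section 5 evaluates the optimal time for a spin glass. Section 6 treats a posterior distribution. Section 7 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. PARTITIONS AND THEIR EFFICIENCY: A LITERATURE REVIEW

### 2.1 The Flat-Histogram Chain

Let $\psi>0$ be a working function, let $E_1,\dots,E_m$ be a partition of $\mathcal X$ into nonempty sets, and put $g(E_i)=\sum_{x\in E_i}\psi(x)$. The plain GWL algorithm estimates the $g(E_i)$'s. In the limit it runs the Metropolis–Hastings chain with proposal $T$ and stationary distribution

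$$\pi(x)=\frac{\psi(x)}{m\,g(E_i)},\qquad x\in E_i. \tag{2}$$

We call this the *flat-histogram chain*. Its relaxation time is $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is its second largest eigenvalue. Convergence of the weights in algorithms of this type was studied by Liang, Liu, and Carroll (2007), Atchadé and Liu (2010), and Fort et al. (2015). In that theory the partition is given.

### 2.2 Choosing Weights and Coordinates

For the energy partition, Hesselbo and Stinchcombe (1995) proposed the weight $1/k(x)$, where $k(x)$ is the energy rank of $x$. They observed that it dominates other monotone ensembles up to a logarithmic factor. Trebst, Huse, and Troyer (2004) and Müller, Schnabel, and Janke (2020) tuned the weights numerically. Coordinates that reproduce slow dynamics were studied by Lu and Vanden-Eijnden (2014) and, under a low-dimensional structure assumption, by Bittracher et al. (2018).

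The closest precedents for Theorem 1 are Sinclair and Jerrum (1989), who sampled by a walk on a tree weighted by subtree masses, and Olesker-Taylor and Zanetti (2024). The latter showed that a small change of the stationary distribution permits a chain on any graph with relaxation time of the order of the squared diameter. We borrow the idea of subtree masses from them. Our addition is that such a reweighting can be realized as the exactly flat histogram (2), for a prescribed $\psi$, with logarithmically many subregions.

### 2.3 Lower Bounds

Bhattacharya and Sethna (1998) argued that multicanonical sampling is trapped in large glassy systems, and Dayal et al. (2004) measured exponential tunneling times. Woodard, Schmidler, and Huber (2009) gave conditions for slow mixing of tempering.

For mean-field spin glasses, Ben Arous and Jagannath (2018) and Gamarnik, Jagannath, and Kızıldağ (2023) established bottlenecks of the Boltzmann distribution. Huang and Sellke (2025) gave sharp limits for algorithms that depend on the disorder in a Lipschitz way. Bottlenecks for planted models were given by Ben Arous, Gheissari, and Jagannath (2020) and Bandeira et al. (2022).

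Like much of this literature, we use planting (Achlioptas and Coja-Oghlan 2008), that is, we separate the energy of one state from the rest of the landscape. The bottleneck results just cited use the explicit form of the target. Here the subregions are arbitrary sets, the weights may be arbitrarily steep, and the proposal may be global. We are not aware of an earlier lower bound for this class.

## 3. A FAST PARTITION FOR EVERY LANDSCAPE

Put $f=\psi/\sum_x\psi(x)$. Arrange the states in nonincreasing order of $f$, breaking ties in any prescribed way. Let $F(x)$ be the total $f$-mass of $x$ and the states that follow it.

**Theorem 1.** Suppose that $T$ is symmetric and that $\mathcal X$ has a rooted spanning tree of depth $D\ge1$ with $T(y|x)\ge t_0>0$ on its edges. For every $\psi>0$ there is a partition into $m\le1+\log_2(1/\min f)$ subregions whose flat-histogram chain satisfies

$$t_{\rm rel}\le\frac{64\,mD(D+1)}{t_0}\qquad\text{and}\qquad \pi(x)\ge\frac{f(x)}{4mF(x)}\quad\text{for all }x. \tag{3}$$

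One may take $\psi=e^{-H/\tau}$, as in the estimation of normalizing constants. Taking instead $\psi\equiv1$ and breaking the ties by energy gives a bound that is free of the landscape.

**Corollary 1.** Let $H$ be any function on $\{-1,1\}^N$, listed so that $H(x_1)\le H(x_2)\le\cdots$. Let $\psi\equiv1$, and let $T$ flip one uniformly chosen coordinate. There is a partition into $N+1$ subregions for which

$$t_{\rm rel}\le64N^2(N+1)^2\qquad\text{and}\qquad\pi(x_k)\ge\frac1{4(N+1)k}. \tag{4}$$

For every $\tau>0$ and every function $h$, the self-normalized importance sampling estimator of $E_{f_\tau}h$ based on this chain has asymptotic variance at most $512N^2(N+1)^3\operatorname{var}_{f_\tau}(h)$.

The proof also shows that $2^{N-j-1}\le|E_j|\le2^{N-j+2}$. The weights of this partition are therefore known in advance to within a constant factor.

The number of subregions cannot be reduced much.

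**Proposition 1.** Let $\psi\equiv1$, let $T$ be symmetric, and let $m\ge2$. If $\pi(x)\ge\alpha$ for some $x$, then $t_{\rm rel}\ge(\alpha|\mathcal X|)^{1/(m-1)}/m$.

Hence, on $\{-1,1\}^N$, order $N/\log N$ subregions are necessary if both $t_{\rm rel}$ and $1/\pi(x_1)$ are to be polynomial.

## 4. PARTITIONS DESIGNED FROM A SURROGATE

### 4.1 The Landscape

From now on $\mathcal X=\{-1,1\}^N$ and $R(x,y)=N^{-1}\sum_i x_{(i)}y_{(i)}$, where $x_{(i)}$ is the $i$th coordinate of $x$. The $p$-spin field is

$$G(x)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p}z_{i_1\cdots i_p}\,x_{(i_1)}\cdots x_{(i_p)},$$

with independent standard normal coefficients. Its covariance is $NR(x,y)^p$. The true energy is

$$H=\Phi+\sigma G, \tag{5}$$

where $\sigma>0$ and the surrogate $\Phi$ is an arbitrary nonrandom function.

List the states so that $\Phi(x_1)\le\Phi(x_2)\le\cdots$, using a fixed rule for ties. For $u\ge\min H$, define

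$$K(u)=\min\{k:H(x_k)\le u\}. \tag{6}$$

This is the number of evaluations made by a user who simply goes down the list.

### 4.2 The Samplers

A *design* consists of sets $A_1,\dots,A_m\subset\mathcal X$, intervals $I_1,\dots,I_m$ (possibly unbounded), a proposal kernel $T$, and an initial distribution $\nu$. It determines

$$E_i=\{x\in A_i:H(x)\in I_i\}\qquad\text{and}\qquad\mu(x)=\sum_{i:E_i\ne\emptyset}\frac{1(x\in E_i)}{|E_i|}. \tag{7}$$

The $A_i$'s encode any chosen functions of $x$, and the $I_i$'s are bands of the true energy.

A *sampler* generates candidates $Y_1,Y_2,\dots$. Each $Y_k$ is either fresh or has a parent $X_k\in\{Y_1,\dots,Y_{k-1}\}$. We write $P_H$ for probability given $H$, and we put $t_u=\min\{k:H(Y_k)\le u\}$. The conditions are as follows.

(A$_1$) The design does not depend on $G$. It may depend on $\Phi$, $\sigma$, and $p$ in any way.

(A$_2$) We have $m\le\exp(N^{1/10})$, and every $I_i$ has length at least $\sigma\exp(-N^{1/10})$.

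(A$_3$) For some $M\ge1$ and all $k,x,y$,

$$P_H(Y_k\text{ is fresh},\,Y_k=y)\le M\nu(y),\qquad P_H(X_k=x,\,Y_k=y)\le M\mu(x)T(y|x).$$

Subject to (A$_3$), the sampler may depend on all of $H$, and it need not be Markovian.

To see what (A$_3$) covers, suppose that the $E_i$'s form a partition and that $\psi$ varies by a factor of at most $M_1$ within each of them. Any fixed weights give a stationary distribution $\pi\le M_1\mu$. If the start is warm, meaning that $\nu\le M_2\pi$, then the law of the current state is at most $M_2\pi$ at all times. So (A$_3$) holds with $M=M_1M_2$. With uniform $\nu$, this gives the following cases.

a. The flat-histogram chain satisfies (A$_3$) with $M=mM_1^2$. Here $M_1=1$ if $\psi\equiv1$. Also $M_1\le e$ if $\psi=e^{-H/\tau}$ and the bands have width at most $\tau$.

b. The $1/k$-ensemble over the subregions satisfies (A$_3$) with $M=N+1$.

c. Simulated tempering (Marinari and Parisi 1992) with $l$ equally likely levels, started at an infinite-temperature level, satisfies (A$_3$) with $M=el$. For this we take bands no wider than the lowest temperature.

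### 4.3 The Optimal Search Time

**Theorem 2.** For every $\epsilon>0$ there are $p_0$ and $N_0$, depending only on $\epsilon$, such that the following statements hold for all $p\ge p_0$, $N\ge N_0$, $\Phi$, and $\sigma$.

(a) Fix a design satisfying (A$_1$) and (A$_2$). With probability at least $1-\exp(-N^{1/3})$ over $G$, every sampler satisfying (A$_3$) obeys

$$P_H(t_u\le n)\le\frac{nMe^{\epsilon N}}{K(u)}\qquad\text{for all }n\ge1\text{ and }u\ge\min H. \tag{8}$$

(b) Apply Corollary 1 to $\Phi$ and start the chain from the uniform distribution. This sampler satisfies (A$_1$)–(A$_3$) with $M=4$. For every realization of $G$ and every $u\ge\min H$, the mean of $t_u$ under $P_H$ is at most $CN^6K(u)$, where $C$ is an absolute constant.

For $M=e^{o(N)}$, the two parts determine the optimal exponent to within $\epsilon$, for every surrogate and at every level. Global proposals, bands of the true energy, and optimized weights together improve on the single-flip chain of part (b) by at most a factor $e^{\epsilon N+o(N)}$.

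Part (a) does not come from a shortage of information. For fixed $p$, polynomially many evaluations determine $H$, and the weights are allowed to depend on all of $H$. The obstruction is that states in the same subregion must be given comparable weights.

The proof has two steps. A state $y$ with very low $G(y)$ changes the energy outside a small neighborhood of $y$ only slightly. A subregion could still detect this change if its density of states had a cliff, since a band just beyond the cliff could be filled by the states that $y$ has shifted. Lemma 3 shows that a set chosen independently of $G$ is very unlikely to have such a cliff, even at the resolution of one narrow band. Lemma 4 then shows that the sampler enters the neighborhoods of low states at essentially the rate of blind guessing.

## 5. AN ILLUSTRATIVE EXAMPLE

Let $G'$ be an independent copy of $G$, and fix $\gamma\in[0,1)$. Take $\Phi=\gamma G'$ and $\sigma=(1-\gamma^2)^{1/2}$. Then $H$ is itself a $p$-spin glass (Derrida 1981), and the designer sees a copy $G'$ whose couplings have correlation $\gamma$ with the true ones. Theorem 2 applies conditionally on $G'$.

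**Corollary 2.** For every $\epsilon>0$ there is $p_1$ such that, for $p\ge p_1$ and with probability tending to 1 as $N\to\infty$,

$$2^{(1-\gamma^2-\epsilon)N}\le K(\min H)\le2^{(1-\gamma^2+\epsilon)N}.$$

Consequently, among designs based on $G'$ that satisfy (A$_2$) and samplers that satisfy (A$_3$) with $M=e^{o(N)}$, the optimal base-2 exponent of the time to reach the ground state tends to $1-\gamma^2$ as $p\to\infty$.

At $\gamma=0$ the class includes the usual energy partition, and the exponent is that of exhaustive search. At $\gamma=.99$ the time is still about $2^{.02N}$ for large $p$, however much effort is spent on the design. With the exact couplings, Corollary 1 makes it polynomial.

## 6. AN APPLICATION TO BAYESIAN COMPUTATION

Large $p$ is used above to obtain the sharp exponent. The obstruction itself appears at small $p$.

Let $y^*$ be uniform on $\mathcal X$. Suppose that we observe the tensor $\lambda N^{-(p-1)/2}(y^*)^{\otimes p}$ with independent standard normal errors. The posterior is proportional to $e^{-\lambda H}$, where

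$$H(x)=G(x)-\lambda NR(x,y^*)^p \tag{9}$$

and $G$ is a $p$-spin field independent of $y^*$. For large $\lambda$, the posterior concentrates near $y^*$, up to sign when $p$ is even.

**Theorem 3.** Fix $p\ge5$ and $\lambda>0$, and let $q>0$ be sufficiently small, depending on $p$ and $\lambda$. Fix a design that does not depend on $(G,y^*)$ and satisfies (A$_2$) with $\sigma=1$. With probability tending to 1 as $N\to\infty$, every sampler satisfying (A$_3$) for the energy (9) obeys

$$P_H\Big(\max_{k\le n}|R(Y_k,y^*)|>q\Big)\le nMe^{-q^2N/8}\qquad\text{for all }n\ge1.$$

Thus a partition by the log-likelihood and by functions of the parameter chosen in advance does not give even a small fixed correlation with the truth in subexponential time, when $M=e^{o(N)}$.

## 7. DISCUSSION

In this article we have studied the best use of the freedom that the GWL algorithm gives to its user. On binary spaces, $N+1$ suitably chosen subregions remove every barrier. Under a $p$-spin model error with large $p$, however, the best design satisfying (A$_1$)–(A$_3$) does essentially no better than the ranking already supplied by the model. We close with four comments on scope.

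First, the partition of Theorem 1 requires sums over exponentially many states. We do not claim that it can be computed efficiently.

Second, (A$_3$) is a real restriction. We have not verified it for the early stages of the GWL algorithm, for annealing GWL, for simulated annealing, or for parallel tempering started out of equilibrium. Theorem 2 does imply that any method using the design's proposal and initial distribution can gain substantially on the list (6) only by violating (A$_3$) for every subexponential $M$.

Third, (A$_1$) allows the subregions to depend on $G$ only through the value $H(x)$. Coordinates that use the true energy at several states, such as local averages of $e^{-H/\tau}$, are not covered. Theorem 1 shows that some such exclusion is unavoidable.

Fourth, the sample spaces here are finite. We do not know the optimal exponent for small $p$, or whether Theorem 3 holds for $p=3$ and $p=4$.

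## APPENDIX: PROOFS

### Proof of Theorem 1

*Blocks.* Cut the ordered list into consecutive blocks as follows. Put $r_1=1$. While $r_j>0$, let $C_j$ be the shortest initial segment of the remaining list with $f(C_j)\ge r_j/2$, and put $r_{j+1}=r_j-f(C_j)$. Let $m$ be the number of blocks. Because $\min f\le r_m\le2^{1-m}$, we have $m\le1+\log_2(1/\min f)$. Minimality of $C_j$ gives $F(x)>r_j/2$ for $x\in C_j$.

Call $j$ a *jump* if $r_{j+1}<r_j/4$. In particular, $m$ is a jump. At a jump, $f(C_j)>3r_j/4$, so the last state of $C_j$ has mass greater than $r_j/4$. By the ordering,

$$f(x)/r_j>1/4\qquad\text{if }j\text{ is a jump and }x\in C_1\cup\dots\cup C_j. \tag{A.1}$$

*The partition.* Let $j(x)$ be the index of the block containing $x$, and put $s(x)=f(x)/r_{j(x)}$. Then $1/2\le s(C_j)\le1$. Let $\mathcal T_x$ be the subtree rooted at $x$, including $x$, and put

$$S(x)=s(\mathcal T_x),\qquad\eta=\frac1{4m(D+1)}.$$

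Every state lies in at most $D+1$ subtrees, so

$$\sum_x\eta S(x)\le1/4. \tag{A.2}$$

Let $\ell(x)$ be the least $j\ge j(x)$ with $f(x)/r_j\ge\eta S(x)$. By (A.1) and (A.2), it exists and is no larger than the first jump at or after $j(x)$. Define

$$E_j=\{x:\ell(x)=j\},\qquad v(x)=f(x)/r_{\ell(x)}.$$

If $\ell(x)=j(x)$, then $v(x)=s(x)$. If $\ell(x)>j(x)$, then $s(x)<\eta S(x)$ and $\ell(x)-1$ is not a jump, so that $v(x)\le4f(x)/r_{\ell(x)-1}<4\eta S(x)$. In both cases,

$$\max\{s(x),\eta S(x)\}\le v(x)\le s(x)+4\eta S(x). \tag{A.3}$$

By (A.2), the states with $\ell(x)>j(x)$ have total $s$-mass at most $1/4$ and total $v$-mass at most 1. Hence

$$1/4\le v(E_j)=f(E_j)/r_j\le2. \tag{A.4}$$

In particular, every $E_j$ is nonempty. On $E_j$ we have $\pi(x)=v(x)/\{m\,v(E_j)\}$, and so

$$v/(2m)\le\pi\le4v/m. \tag{A.5}$$

Since $v(x)\ge s(x)\ge f(x)/\{2F(x)\}$, the second inequality of (3) follows.

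*The relaxation time.* Let $x^-$ be the parent of a state $x$ other than the root $o$. By (A.3),

$$v(\mathcal T_x)\le S(x)+4\eta(D+1)S(x)\le2S(x).$$

Also $\min\{v(x),v(x^-)\}\ge\eta S(x)$, because $S(x^-)\ge S(x)$. Thus (A.5) gives

$$\pi(\mathcal T_x)\le(16/\eta)\min\{\pi(x),\pi(x^-)\}.$$

For any function $h$, the Cauchy–Schwarz inequality along paths to the root yields

$$\begin{aligned}\operatorname{var}_\pi(h)&\le\sum_y\pi(y)\{h(y)-h(o)\}^2\le D\sum_{x\ne o}\pi(\mathcal T_x)\{h(x)-h(x^-)\}^2\\&\le\frac{16D}{\eta t_0}\sum_{\{x,y\}}T(y|x)\min\{\pi(x),\pi(y)\}\{h(x)-h(y)\}^2.\end{aligned}$$

The last sum, taken over unordered pairs, is the Dirichlet form of the chain. This proves (3).

*Proof of Corollary 1.* Let the parent of $x$ be obtained by changing its last negative coordinate to $+1$. Then $D=N$ and $t_0=1/N$. Order the states as $x_{2^N},\dots,x_1$. Then $F(x_k)=k2^{-N}$, $r_j=2^{1-j}$, and $m=N+1$. Now (3) gives (4), and (A.4) gives the stated sizes of the subregions.

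Since $f_\tau(x_k)\le1/k$, the importance weight $w=f_\tau/\pi$ is at most $4m$. For a reversible chain, the asymptotic variance of the estimator is at most

$$2t_{\rm rel}E_\pi[w^2(h-E_{f_\tau}h)^2]\le8m\,t_{\rm rel}\operatorname{var}_{f_\tau}(h).$$

*Proof of Proposition 1.* Let $n_1\le\dots\le n_m$ be the sizes of the subregions. Then $n_1\le1/(m\alpha)$ and $n_m\ge|\mathcal X|/m$. So for some $i$ we have $n_{i+1}/n_i\ge\Lambda$, where $\Lambda=(\alpha|\mathcal X|)^{1/(m-1)}$. Let $A$ be the union of the $i$ smallest subregions. The stationary flow out of $A$ is at most $|A|/(mn_{i+1})\le\pi(A)/\Lambda$. Using the indicator of $A$ as a test function gives $t_{\rm rel}\ge\Lambda\pi(A^c)\ge\Lambda/m$.

### Gaussian Lemmas

Put $\Gamma=G/\sqrt N$, so that each $\Gamma(x)$ is a linear form of norm 1 in a standard Gaussian vector. We use three standard facts (Boucheron, Lugosi, and Massart 2013).

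(i) If $Z$ is a 1-Lipschitz function of a standard Gaussian vector, then $P(Z\ge EZ+t)$ and $P(Z\le EZ-t)$ are each at most $e^{-t^2/2}$ for $t\ge0$.

(ii) If all increments of one centered Gaussian vector have variances at least those of another, then its expected maximum is at least as large (the Sudakov–Fernique inequality).

(iii) The expected maximum of $n\ge1$ independent standard normals is at least $(2\log n)^{1/2}-C_0$, where $C_0$ is absolute.

A union bound also gives

$$P(\max|G|>2N)\le2^{N+1}e^{-2N}\le2e^{-N}. \tag{A.6}$$

For $0\le r<1$, let $b_r=\#\{x:|R(x,y)|>r\}$, which does not depend on $y$. We have $b_r\le2\exp\{N\mathsf h((1-r)/2)\}$, where $\mathsf h$ is the binary entropy in natural units. In Lemmas 1–3, $p\ge1$ is arbitrary and no constant depends on it.

**Lemma 1.** For nonempty $V\subset\mathcal X$ and $0\le r<1$,

$$E\max_{x\in V}\Gamma(x)\ge\{2(1-r^p)\log_+(|V|/b_r)\}^{1/2}-C_0.$$

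*Proof.* A greedy selection gives at least $\max(1,|V|/b_r)$ states of $V$ with pairwise $|R|\le r$. Their increments have variance at least $2(1-r^p)$. Compare them with independent $N(0,1-r^p)$ variables, using (ii) and (iii).

The next lemma says that a set on which the field can reach a given height can also nearly meet any prescribed targets below that height.

**Lemma 2.** Suppose that $E\max_V\Gamma\ge h+2$ and that $\phi$ is a nonrandom function with $|\phi|\le h$ on $V$. If $N$ exceeds an absolute constant, then

$$P\Big(\min_{x\in V}|\phi(x)+\Gamma(x)|>2N^{1/4}\Big)\le e^{-\sqrt N/2}.$$

*Proof.* Let $\Gamma'$ be an independent copy of $\Gamma$, and put

$$Z_\theta=\min_{x\in V}|\phi(x)+\Gamma(x)\cos\theta+\Gamma'(x)\sin\theta|,\qquad0\le\theta\le4.$$

All the $Z_\theta$'s have the same law. By (i) and (A.6), with probability at least $1/2$ we have $\Gamma(x)\ge h$ for some $x\in V$, while $|\Gamma|$ and $|\Gamma'|$ are everywhere at most $2\sqrt N$.

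For that $x$, the expression inside the absolute value is nonnegative at $\theta=0$ and nonpositive when $\cos\theta=-1$. Hence $Z_\theta=0$ for some $\theta$. On the same event, $\theta\mapsto Z_\theta$ is $3\sqrt N$-Lipschitz, so $Z_\theta\le1$ on a set of length at least $1/(3\sqrt N)$. Fubini's theorem gives

$$P(Z_0\le1)\ge1/(24\sqrt N)\ge1/N.$$

Now $Z_0$ is a 1-Lipschitz function of the Gaussian coefficients. The lower tail in (i) gives $EZ_0\le1+(2\log N)^{1/2}\le N^{1/4}$. The upper tail, with $t=N^{1/4}$, completes the proof.

**Lemma 3.** There is an absolute constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $N\ge N_1(\epsilon)$. Let $\Phi$, $A\subset\mathcal X$, and an interval $I$ of length at least $\exp(-N^{1/10})$ be nonrandom. Put $H=\Phi+G$ and

$$\mathcal E=\{x\in A:H(x)\in I\},\qquad\mathcal E(r)=\{x\in A:\operatorname{dist}(H(x),I)\le r\}.$$

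With probability at least $1-e^{-\sqrt N/3}$,

$$|\mathcal E(\epsilon^{9/4}N)|\le e^{\epsilon N}\max\{|\mathcal E|,1\}. \tag{A.7}$$

*Proof.* We split off a sequence of smaller and smaller independent parts of $G$. Each part moves a fraction of the nearby states closer to $I$.

*Parameters.* Put $\kappa=\epsilon^{9/8}$, $w=\exp(-N^{1/10})$, and $J=\lceil2N^{1/10}\rceil$. For $1\le j\le J$, let

$$s_j=2^{1-j}\kappa\sqrt N,\qquad d_j=2N^{1/4}s_j,$$

and let $d_0=10\kappa^2N$. Define group sizes and heights by

$$k_1=\lceil e^{\epsilon N/2}\rceil,\quad h_1=10\kappa\sqrt N;\qquad k_j=\lceil\exp(N^{7/8})\rceil,\quad h_j=4N^{1/4}\quad(j\ge2).$$

Then $d_{j-1}=h_js_j$ for every $j$, and $d_J<w/3$ for large $N$.

Every set $V$ of $k_j$ states satisfies $E\max_V\Gamma\ge h_j+2$. To check this, use Lemma 1 together with $1-r^p\ge1-r$. For $j=1$, take $r=1-\epsilon^{6/5}$. If $\epsilon_0$ is small and $N$ is large, then $\log b_r\le\epsilon N/4$. The lower bound is then at least $(\epsilon^{11/5}N/2)^{1/2}-C_0\ge h_1+2$. For $j\ge2$, take $r=1-N^{-1/6}$. Then $\log b_r=O(N^{5/6}\log N)$, and the lower bound is at least $N^{17/48}-C_0\ge h_j+2$.

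Let $s^2=\sum_js_j^2\le4\kappa^2N/3<N$. Using independent copies $\Gamma_0,\dots,\Gamma_J$ of $\Gamma$, realize $H$ as $H_J$, where

$$H_0=\Phi+(N-s^2)^{1/2}\Gamma_0,\qquad H_j=H_{j-1}+s_j\Gamma_j.$$

Let $I'$ be the closed interval obtained by trimming $w/3$ from each finite end of $I$, and put

$$V_j=\{x\in A:\operatorname{dist}(H_j(x),I')\le d_j\}.$$

Then $V_J\subset\mathcal E$.

*From $\mathcal E(\kappa^2N)$ to $V_0$.* The field $\xi=H-H_0-(s^2/N)G$ is uncorrelated with $G$, and hence independent of it. Its variance is at most $s^2$, so

$$P(|\xi(x)|>\kappa^2N)\le2e^{-3\kappa^2N/8}.$$

Condition on $G$ and apply Markov's inequality. Except with probability $4e^{-3\kappa^2N/8}$, at least half of the states of $\mathcal E(\kappa^2N)$ have $|\xi(x)|\le\kappa^2N$. If also $\max|G|\le2N$, these states satisfy

$$|H(x)-H_0(x)|\le\kappa^2N+2s^2\le4\kappa^2N.$$

For them, $\operatorname{dist}(H_0(x),I')\le5\kappa^2N+w/3\le d_0$. Therefore

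$$|\mathcal E(\kappa^2N)|\le2|V_0|. \tag{A.8}$$

*From $V_{j-1}$ to $V_j$.* Condition on $H_{j-1}$, and form $\lfloor|V_{j-1}|/k_j\rfloor$ disjoint groups of $k_j$ states in $V_{j-1}$. Let $c(x)$ be the point of $I'$ nearest to $H_{j-1}(x)$, and put $\phi(x)=\{H_{j-1}(x)-c(x)\}/s_j$. Then $|\phi|\le h_j$ on $V_{j-1}$.

By Lemma 2 applied to $\Gamma_j$, each group contains a state of $V_j$, except with probability $e^{-\sqrt N/2}$. By Markov's inequality, at least half of the groups do so, except with probability $2e^{-\sqrt N/2}$. In that case, and also when there are no groups,

$$|V_{j-1}|+1\le k_j\big(\lfloor|V_{j-1}|/k_j\rfloor+1\big)\le2k_j(|V_j|+1). \tag{A.9}$$

Combining (A.8) and (A.9), we obtain

$$|\mathcal E(\kappa^2N)|\le4\max\{|\mathcal E|,1\}\prod_{j=1}^J(2k_j).$$

The logarithm of the product is $\epsilon N/2+O(N^{39/40})$, so (A.7) holds for large $N$. The total probability excluded is at most

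$$2e^{-N}+4e^{-3\kappa^2N/8}+2Je^{-\sqrt N/2}\le e^{-\sqrt N/3}.$$

The lemma is proved.

### Proof of Theorem 2

Dividing $H$, $\Phi$, and the intervals by $\sigma$, we may take $\sigma=1$. For $U\subset\mathcal X$, define

$$Q(U)=\nu(U)+\sum_{x\notin U}\mu(x)T(U|x).$$

The first candidate that lies in $U$ is either fresh or has a parent outside $U$. Hence (A$_3$) gives

$$P_H(Y_k\in U\text{ for some }k\le n)\le nMQ(U). \tag{A.10}$$

Put $\delta=\min(\epsilon/8,\epsilon_0)$. Choose $q<1$, depending only on $\delta$, such that $b=b_q\le e^{\delta N}$ for large $N$. Choose $p_0$ such that $8q^{p_0}\le\min(\delta^{9/4},\delta)$. Let

$$B(y)=\{x:|R(x,y)|>q\},\qquad\Delta=2q^pN,$$

and let $E_i(r)=\{x\in A_i:\operatorname{dist}(H(x),I_i)\le r\}$.

Let $\mathcal G$ be the event that $\max|G|\le2N$ and that $|E_i(4\Delta)|\le e^{\delta N}|E_i|$ for every nonempty $E_i$. Because $4\Delta\le\delta^{9/4}N$, Lemma 3 and (A.6) give

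$$P(\mathcal G^c)\le2e^{-N}+me^{-\sqrt N/3}.$$

**Lemma 4.** For a nonrandom number $t$, let $L=\{y:\Gamma(y)\le t\}$ and $U=\bigcup_{y\in L}B(y)$. Let $\alpha=P(\Gamma(y)\le t)$. Then

$$E[Q(U)1_{\mathcal G}]\le5mb^2e^{\delta N}\alpha.$$

*Proof.* For each $y$, the field $G^y(x)=G(x)-R(x,y)^pG(y)$ is independent of $G(y)$. Define

$$W_i^y(r)=\{x\in A_i\setminus B(y):\operatorname{dist}(\Phi(x)+G^y(x),I_i)\le r\}$$

and

$$a_i^y=\frac1{|W_i^y(3\Delta)|}\sum_{x\in W_i^y(\Delta)}T(B(y)|x),$$

with $a_i^y=0$ if $W_i^y(\Delta)$ is empty. By (A$_1$), $a_i^y$ is a function of $G^y$, so it is independent of $G(y)$.

If $|G(y)|\le2N$, then $|G-G^y|\le\Delta$ outside $B(y)$. Consequently,

$$E_i\setminus B(y)\subset W_i^y(\Delta)\subset E_i(2\Delta)\setminus B(y)\subset W_i^y(3\Delta)\subset E_i(4\Delta). \tag{A.11}$$

On $\mathcal G$, a union bound over $y\in L$ and the two outer inclusions give

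$$Q(U)\le\sum_y1(y\in L)\Big\{\nu(B(y))+e^{\delta N}\sum_ia_i^y\Big\}. \tag{A.12}$$

We next bound $\sum_yEa_i^y$, without restricting to $\mathcal G$. Suppose that $|G(y)|\le2N$ and that $W_i^y(\Delta)$ is nonempty. By (A.11), $E_i(2\Delta)\setminus B(y)$ is nonempty. Since $|B(y)|=b$, its size is then at least $|E_i(2\Delta)|/(b+1)$. The two inner inclusions therefore give

$$a_i^y\,1(|G(y)|\le2N)\le\frac{b+1}{|E_i(2\Delta)|}\sum_{x\in E_i(2\Delta)}T(B(y)|x),$$

where the right side is read as 0 if $E_i(2\Delta)$ is empty.

Each state belongs to exactly $b$ of the sets $B(y)$, so $\sum_yT(B(y)|x)=b$. It follows that

$$\sum_ya_i^y\,1(|G(y)|\le2N)\le b(b+1)\le2b^2.$$

By independence and $P(|G(y)|\le2N)\ge1/2$, we obtain $\sum_yEa_i^y\le4b^2$.

Finally, take the expectation of the right side of (A.12). The event $y\in L$ depends only on $G(y)$, and $\sum_y\nu(B(y))=b$. The expectation is thus at most $\alpha(b+4mb^2e^{\delta N})$, which proves the lemma.

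*Proof of part (a).* For $0\le j<N$, let

$$c_j=E\max_{k\le2^j}\Gamma(x_k),\qquad L_j=\{y:\Gamma(y)\le-c_j+N^{1/4}\},$$

and let $U_j=\bigcup_{y\in L_j}B(y)$. Lemma 1 gives $c_j\ge\zeta_j-C_0$, where $\zeta_j\ge0$ satisfies

$$\zeta_j^2/2=(1-q^p)\log_+(2^j/b)\ge j\log2-2\delta N.$$

We have $\zeta_j\le\sqrt{2N}$, and $(\zeta-c)_+^2\ge\zeta^2-2\zeta c$ for $\zeta,c\ge0$. The normal tail bound therefore gives, for large $N$,

$$P(y\in L_j)\le2^{-j}e^{3\delta N}.$$

By Lemma 4 and Markov's inequality, except with probability $P(\mathcal G^c)+Ne^{-\delta N}$,

$$Q(U_j)\le5m\,2^{-j}e^{7\delta N}\qquad\text{for all }j. \tag{A.13}$$

By (i) and the symmetry of $\Gamma$, except with probability $Ne^{-\sqrt N/2}$,

$$\min_{k\le2^j}\Gamma(x_k)\le-c_j+N^{1/4}\qquad\text{for all }j. \tag{A.14}$$

Under (A$_2$), the excluded probabilities sum to less than $\exp(-N^{1/3})$ for large $N$.

Assume (A.13) and (A.14), and fix $u\ge\min H$. If $K(u)=1$, then (8) is trivial. Otherwise choose $j$ with $2^j<K(u)\le2^{j+1}$.

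Let $y$ be any state with $H(y)\le u$. It comes after $x_{2^j}$ in the list. For every $k\le2^j$, we thus have $\Phi(y)\ge\Phi(x_k)$ and $H(y)\le u<H(x_k)$, so that $G(y)<G(x_k)$. By (A.14), $y\in L_j\subset U_j$. Now (A.10) and (A.13) give

$$P_H(t_u\le n)\le\frac{10\,nMm\,e^{7\delta N}}{K(u)}\le\frac{nMe^{\epsilon N}}{K(u)}.$$

*Proof of part (b).* Take the $A_i$'s to be the subregions given by Corollary 1 for $\Phi$, and take $I_i=\mathbb R$. Conditions (A$_1$) and (A$_2$) hold for large $N$. We have $\mu=m\pi$, and (4) gives $\nu\le4m\pi$. Hence (A$_3$) holds with $M=4$.

For an irreducible reversible chain started from $\pi$, the mean hitting time of a state $y$ is at most $t_{\rm rel}/\pi(y)$ (Aldous and Fill 2002, chap. 3). Starting from $\nu$ multiplies this bound by at most $4m$. Taking $y=x_{K(u)}$ and using (4), the mean of $t_u$ is at most

$$1+16m^2t_{\rm rel}K(u)\le CN^6K(u).$$

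*Proof of Corollary 2.* Put $e_0=(2\log2)^{1/2}$ and fix $\eta>0$. Apply Lemma 1 to $V=\mathcal X$, with $r$ close to 1 and then $p$ large. Together with (i), it shows that $\min H\le-(e_0-\eta)N$ with probability tending to 1.

The field $G''=\sigma G'-\gamma G$ is a $p$-spin field independent of $H$, and

$$G=\sigma H-\gamma G'',\qquad G'=\gamma H+\sigma G''.$$

Almost surely $H$ has at most two minimizers, so $|G''|\le\eta N$ at all of them with probability tending to 1. Every minimizer $x^*$ then satisfies

$$G(x^*)\le-(\sigma e_0-2\eta)N,\qquad G'(x^*)\le-(\gamma e_0-2\eta)N.$$

The list is independent of $G$. A union bound over an initial segment of the list, with the first inequality, gives with probability tending to 1

$$N^{-1}\log K(\min H)\ge(\sigma e_0-2\eta)_+^2/2-\eta.$$

If $\gamma>0$, then $K(\min H)$ is at most the number of states satisfying the second inequality. Markov's inequality gives, with probability tending to 1,

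$$N^{-1}\log K(\min H)\le\log2-(\gamma e_0-2\eta)_+^2/2+\eta.$$

This bound is trivial if $\gamma=0$. Both right sides equal $(1-\gamma^2)\log2+O(\eta)$, uniformly in $\gamma$. Taking $\eta$ small proves the first assertion. The second follows from Theorem 2.

### Proof of Theorem 3

Put $\epsilon=q^2/8$, $\Delta=\lambda q^pN$, and $B=\{x:|R(x,y^*)|>q\}$. Since $p>9/2$, all sufficiently small $q$ satisfy $\epsilon\le\epsilon_0$ and $2\Delta\le\epsilon^{9/4}N$.

Condition on $y^*$ and apply Lemma 3 with $\Phi=-\lambda NR(\cdot,y^*)^p$. With probability tending to 1,

$$|E_i(2\Delta)|\le e^{\epsilon N}|E_i|\qquad\text{for every nonempty }E_i. \tag{A.15}$$

Let $W_i=\{x\in A_i:\operatorname{dist}(G(x),I_i)\le\Delta\}$, which is independent of $y^*$. Because $|H-G|\le\Delta$ outside $B$,

$$E_i\setminus B\subset W_i,\qquad W_i\setminus B\subset E_i(2\Delta). \tag{A.16}$$

By Hoeffding's inequality, a fixed state lies in $B$ with probability at most $2e^{-4\epsilon N}$. Consider the quantities

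$$\nu(B),\qquad\frac{|W_i\cap B|}{|W_i|},\qquad\frac1{|W_i|}\sum_{x\in W_i}T(B|x),$$

for all nonempty $W_i$. Conditionally on $G$, each has mean at most $2e^{-4\epsilon N}$. So all of them are at most $e^{-3\epsilon N}$, except with probability $2(2m+1)e^{-\epsilon N}$, which tends to 0.

On these events, (A.15) and (A.16) give $|W_i|\le2|W_i\setminus B|\le2e^{\epsilon N}|E_i|$ for every nonempty $E_i$. Hence, for large $N$,

$$Q(B)\le e^{-3\epsilon N}+2me^{-2\epsilon N}\le e^{-\epsilon N}.$$

The theorem follows from (A.10).
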